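# Scheduled thresholds for regularized two-stage submodular maximization under streaming

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularized two-stage submodular maximization asks for a set $S$ of at most $\ell$ elements that maximizes $G(S)=\frac1m\sum_{i=1}^m\max_{T\subseteq S,|T|\le k}[f_i(T)-c(T)]$, where every $f_i$ is non-negative, monotone and submodular, and $c$ is non-negative and modular. Let $F^*$ and $c^*$ be the average utility and the average cost of an optimum solution. For one pass in arbitrary order, Yang, Xu, Guo and Zhang stated the guarantee $0.2996F^*-c^*$. We give a deterministic polynomial-time one-pass algorithm that, for all $m$, $k$ and $\ell$, achieves
$$G(S)\ge\max\{0.3125,\ 0.3178-0.1/k\}\cdot F^*-0.6\,c^*.$$
It stores $O(\ell)$ elements and makes $O(m\log(2\ell))$ oracle queries per element, with absolute but very large hidden constants. The main tool is a constant-size family of threshold schedules, one of which collects enough gain to pay for the remaining gain of the optimum. The method extends to partition constraints in the second stage, where its ratio tends to the optimal value $0.3178\ldots$ as the capacities grow.

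**Keywords** submodular maximization, streaming model, two-stage, regularization, threshold schedule

## 1 Introduction

A summary of a large dataset often has to serve many tasks. A small library of images, for instance, may have to supply a few representative pictures for each of many topics. The quality of a selection for one topic typically has diminishing returns, so it is modeled by a submodular function. Balkanski et al. [1] formalized the choice of the common library as two-stage submodular maximization. Yang et al. [2] added a modular penalty on the selected elements, which leads to the problem
$$\max_{S\subseteq\mathcal V,\,|S|\le\ell}G(S),\qquad G(S)=\frac1m\sum_{i\in[m]}\max_{T\subseteq S,\,|T|\le k}[f_i(T)-c(T)].\tag{1}$$

We consider (1) when the ground set $\mathcal V$ arrives in an arbitrary order and is too large to store. As in [3], an algorithm is judged by its number of passes, its memory, its oracle queries per element and its approximation guarantee.

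### 1.1 Our contributions

Problem (1) is not expected to admit a multiplicative approximation in polynomial time, so utility and cost receive separate coefficients. Let $S^*$ be an optimum solution with second-stage sets $S_i^*$, and put
$$F^*=\frac1m\sum_{i\in[m]}f_i(S_i^*),\qquad c^*=\frac1m\sum_{i\in[m]}c(S_i^*),\qquad \mathrm{OPT}=F^*-c^*.$$
We obtain a deterministic one-pass algorithm whose output satisfies
$$G(S)\ge\max\Big\{\frac5{16},\ 0.3178-\frac{0.1}{k}\Big\}\cdot F^*-0.6\,c^*.\tag{2}$$
The following table compares it with earlier one-pass algorithms, for fixed accuracy and $\ell\ge2$.

| | Guarantee | Stored elements | Queries per element |
|---|---|---|---|
| Mitrovic et al. [4], for $c=0$ | $F^*/(6+\varepsilon)$ | $O(\ell\log\ell)$ | $O(km\log\ell)$ |
| Yang et al. [2], as stated | $0.2996F^*-c^*$ | $O(\ell\log\ell)$ | $O(km\log\ell)$ |
| This paper | (2) | $O(\ell)$ | $O(m\log\ell)$ |

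Our hidden constants do not depend on $m$, $k$ or $\ell$. They are far larger than those in [2, 4], so the result is of theoretical interest.

The analyses in [2, 4] fix one admission threshold and distinguish two cases. If the summary fills up, the admitted elements have a large gain. Otherwise, the rejected optimal elements have a small gain. Balancing these cases loses a constant factor. We let the threshold rise and fall according to a short schedule. For some schedule, the gain of the admitted elements covers the remaining gain of the optimum within a single run (Lemma 6), so no balancing is needed.

The same proof handles partition constraints in the second stage. For large capacities its ratio is asymptotically optimal, by a lower bound of Hajiaghayi et al. [5] (Corollary 3). We do not claim optimality for (1) itself.

### 1.2 Related work

For one monotone submodular function under a cardinality constraint, the greedy algorithm has ratio $1-1/\mathrm e$ [6]. In one pass, Badanidiyuru et al. [3] reached $1/2-\varepsilon$, and Kazemi et al. [7] reduced the memory to linear in the solution size. We use their methods for guessing the optimum value and for discarding obsolete guesses. Feldman et al. [8] proved that $1/2$ cannot be exceeded by a constant with small memory.

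In the online model with free disposal, Chan et al. [9] obtained a ratio of at least $0.2959$ that tends to $0.3178\ldots$ as the cardinality bound grows. Feldman et al. [10] reached the latter constant for matroids in one pass, and Hajiaghayi et al. [5] showed that it is optimal there. These results concern a single function and have no shared first-stage budget.

For one regularized function, offline algorithms give utility coefficient essentially $1-1/\mathrm e$ with cost coefficient $1$ [11, 12]. Kazemi et al. [13] and Nikolakaki et al. [14] obtained $0.382$ in one pass by scaling up the cost inside the marginal gain. We use this device too.

For the two-stage problem without costs, Stan et al. [15] gave an offline ratio of $(1-\mathrm e^{-2})/2$. Mitrovic et al. [4] introduced the streaming rule of comparing an element's average gain with a threshold, and Yang et al. [2] extended it to (1). These two papers are the closest to ours. Theorem 1 of [2] has utility coefficient $H/(H+1)$, where, in the notation of that paper, $1/H=\alpha+2+\frac{(\alpha+1)\lambda}{\alpha(\lambda-1)}>5$. This coefficient is below $1/6$, and we could not derive from it the value $0.2996$ in Corollary 1 of [2]. We compare with the larger, stated value, and our proofs use neither claim.

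Our second-stage thresholds use the geometric weighting of sorted values due to Feldman et al. [16]. As in [9, 10], gains are measured against previously accepted elements, possibly included fractionally. Branching on the gains of unknown optimal elements appears in [17, 18], with a number of branches exponential in the solution size. Our schedules need a number of branches independent of that size.

**Organization.** Section 2 collects notation and two rounding facts. Section 3 describes the algorithm, Section 4 analyzes it, and Section 5 lists the remaining questions.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $f(e|A)=f(A\cup\{e\})-f(A)$. A function $f$ is submodular if $f(e|A)\ge f(e|B)$ whenever $A\subseteq B$ and $e\notin B$. It is monotone if all marginal gains are non-negative. For a monotone submodular function the inequality also holds when $e\in B$.

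Each $f_i$ is given by a value oracle, which we query only on sets of stored elements and the current element. We assume $f_i(\emptyset)=0$. Subtracting $f_i(\emptyset)$ is harmless because all our utility coefficients are at most $1$. Put $\hat f_i=f_i-c$, which is submodular.

We use pipage rounding [19] in the following form. Let $\hat f$ be submodular, and let $Z$ contain each element $e$ independently with probability $y_e$, where $\sum_e y_e\le k$. Then some set $T$ in the support of $y$ satisfies $|T|\le k$ and $\hat f(T)\ge\mathbb E\hat f(Z)$. No sign or monotonicity assumption is needed, since the expectation is linear in each coordinate and convex along transfers between two coordinates.

The second fact shrinks an oversized summary.

**Lemma 1.** Given $T_1,\dots,T_m\subseteq X$ with $X\neq\emptyset$, one can compute $S\subseteq X$ with $|S|\le\ell$ and
$$\sum_i\hat f_i(T_i\cap S)\ge\min\{1,\ell/|X|\}\sum_i\hat f_i(T_i).$$
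In particular, $G(X)\le2\,\mathrm{OPT}$ whenever $|X|\le2\ell$.

*Proof.* If $|X|\le\ell$, take $S=X$. Otherwise order $X$, and give $e$ the score $\sum_{i:e\in T_i}\hat f_i(e|\{u\in T_i:u<e\})$. The scores sum to $\sum_i\hat f_i(T_i)$. Let $S$ consist of the $\ell$ elements with the highest scores. By submodularity, $\sum_i\hat f_i(T_i\cap S)$ is at least their total score. ∎

## 3 Schedule-based streaming algorithm

The algorithm maintains several runs. Each run stores a sequence $\sigma$ of accepted elements. Every function places a bid on the arriving element, and the run accepts it if the average bid reaches the run's current threshold.

**Parameters.** Take an integer $M\ge1$ and reals $p\in[0,1]$, $r>1$ and $\gamma\in[0,1)$. Define
$$\rho=\frac{p(1-r^{-M})+(1-p)(1-r^{-1})}{p+k(r-1)},\qquad C=\frac1\rho,\tag{3}$$
$$\alpha=\frac{Cp}{kr^M},\qquad\beta=\frac{C(1-p)}{kr}-\gamma,\qquad s=k(r-1)(1-\gamma),\qquad\lambda=1+\frac ps.$$
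Note that $0<\rho\le1$. We call $(M,p,r,\gamma)$ *admissible* if
$$(M-1)p\le k-1,\quad s\ge1,\quad\beta\ge0,\quad k(r-1)\gamma\le p,\quad(\alpha+\beta)(r\alpha+\beta)\ge\beta.\tag{4}$$
The basic example is $(k,1,1+s/k,0)$ for any $s\ge1$. It is admissible, with $\beta=0$ and
$$\rho=\frac{1-(1+s/k)^{-k}}{1+s},\qquad\lambda=1+\frac1s.\tag{5}$$
Other tuples are needed only for $k\le17$.

Fix an admissible tuple and $\varepsilon\in(0,1/4]$. If $0<p<1$, let $K$ be the least integer with $(1+\alpha p\rho)^K\ge1/(\varepsilon p)$. Otherwise let $K=\infty$.

**Bids.** Within a run, each function $f_i$ keeps a sublist $u_1,\dots,u_n$ of $\sigma$ with weights $w_1,\dots,w_n$. We omit the index $i$ when discussing one function. Let $w_n^{(1)}\ge\dots\ge w_n^{(M)}$ be the $M$ largest weights, padded with zeros. Put $w_0=\theta_0=0$ and
$$t_n=\sum_{q=1}^Mw_n^{(q)},\qquad\Lambda_n=\sum_{q=1}^Mr^{q-1}w_n^{(q)},$$
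$$g_n=pt_n+(1-p)w_n,\qquad\theta_n=\alpha\Lambda_n+\beta w_n+\gamma\theta_{n-1}\quad(n\ge1),\tag{6}$$
with $g_0=0$.

Give each $u_j$ an independent coin that succeeds with probability $p$. The *reference set* $R_n$ consists of those $u_j$, $j\le n$, for which the coin succeeds or $j\le n-K$. Thus $\emptyset=R_0\subseteq R_1\subseteq\cdots$. The algorithm never tosses these coins. It computes expectations exactly, since $R_n$ is deterministic for $p\in\{0,1\}$ and takes at most $2^K$ values otherwise.

The bid of $f_i$ on an element $e$, and the average bid, are
$$b_i(e|\sigma)=\big(\mathbb Ef_i(e|R_n)-\lambda c(e)-\theta_n\big)^+,\qquad b(e|\sigma)=\frac1m\sum_ib_i(e|\sigma).$$
If the run accepts $e$, every function with a positive bid appends $u_{n+1}=e$ to its list and records
$$a_{n+1}=\mathbb Ef_i(e|R_n),\qquad w_{n+1}=a_{n+1}-c(e).$$
Since $\lambda\ge1$, we always have $a_{n+1}\ge w_{n+1}\ge\theta_n$.

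For an accepted element $e$, let $b_e$ be its average bid at the time of acceptance. The run tracks three quantities:

- $P(\sigma)=\sum_{e\in\sigma}b_e$;
- $D(\sigma)$, the average of $\mathbb Ef_i(R_n)+k\theta_n$ over the $m$ functions;
- $g(\sigma)$, the average of $g_n$ over the $m$ functions.

**Schedules.** Put
$$L=\lceil4C/\varepsilon^2\rceil,\qquad\delta=L^{-2},\qquad J=L^3.$$
A run is specified by a guess $v>0$ of $\mathrm{OPT}$ and a *schedule* $h\in[L]^J$. It works in phases. Phase $j$ has *level* $h_j$, and it accepts $e$ exactly when
$$b(e|\sigma)\ge h_j\eta,\qquad\text{where }\eta=\varepsilon v/\ell.\tag{7}$$
Immediately after an acceptance, the phase *closes* if it has accepted at least $\delta\ell$ elements, or if $D$ has grown by at least $\delta\varepsilon v$ since the phase began. The next phase then starts. The run *halts*, and accepts nothing further, if $|\sigma|=2\ell$ or phase $J$ closes.

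**Algorithm 1** Scheduled-threshold-streaming

*Input:* the stream, an admissible tuple and $\varepsilon\in(0,1/4]$.
*Output:* a summary $S$ and second-stage sets.

1. Set $\Delta\leftarrow0$ and $B\leftarrow0$. Initially there are no runs.
2. For each arriving element $e$:
   - (a) Set $\Delta\leftarrow\max\{\Delta,G(\{e\})\}$ and $B\leftarrow\max\{B,\Delta\}$.
   - (b) For each $v\in\{2^q:q\in\mathbb Z\}\cap[B,\ell\Delta/\varepsilon]$ that has no runs, create an empty run $(v,h)$ for every $h\in[L]^J$.
   - (c) Offer $e$ to every run that has not halted. If (7) holds, append $e$ to $\sigma$, update the lists and the phase, and set $B\leftarrow\max\{B,P(\sigma)/(4C)\}$.
   - (d) Delete all runs with $v<B$.
3. Among the runs with $|\sigma|\le(1+2\varepsilon)\ell$, choose one with the largest $g(\sigma)$. If there is none, or the chosen run is empty, return empty sets.
4. Compute sets $T_i\subseteq\sigma$ by Lemma 4 below, and then $S\subseteq\sigma$ by Lemma 1. Return $S$ and the sets $T_i\cap S$.

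## 4 Theoretical analysis

We first study the list of one function. Write $z_n=w_n^{(M)}$ and $\phi_n=\alpha\Lambda_n+\beta w_n$. With the convention $\theta_{-1}=0$, we have $\phi_n=\theta_n-\gamma\theta_{n-1}$ for all $n\ge0$. Substituting the definitions of $\alpha$ and $\beta$ and using (3) gives
$$k[\alpha(r^M-1)+\beta(r-1)]=p+k(r-1)-k(r-1)\gamma=p+s.\tag{8}$$
By the fourth condition in (4), it follows that
$$\alpha\frac{r^M-1}{r-1}+\beta\ge1.\tag{9}$$

**Lemma 2.** At step $n\ge1$, the multiset of the $M$ largest weights changes by replacing $z_{n-1}$ with $w_n$. Moreover, $\theta_n\ge\theta_{n-1}$.

*Proof.* We show by induction that $w_n\ge z_n$ and
$$\theta_n\ge z_n+(\alpha+\beta)(w_n-z_n).\tag{10}$$
Both hold for $n=0$. If they hold for $n-1$, then $w_n\ge\theta_{n-1}\ge z_{n-1}$. This proves the first assertion of the lemma and gives $w_n\ge z_n$. Hence $\Lambda_n\ge z_n\frac{r^M-1}{r-1}+(w_n-z_n)$, and (10) follows from (6) and (9).

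Since $\theta_n-\theta_{n-1}=\phi_n-\phi_{n-1}+\gamma(\theta_{n-1}-\theta_{n-2})$, it remains to show that $\phi_n\ge\phi_{n-1}$. None of the sorted weights decreases at step $n$, so this is clear if $w_n\ge w_{n-1}$.

Otherwise put $z=z_{n-1}$. The largest weight is unchanged, and the other sorted weights increase by $w_n-z$ in total. Thus $\Lambda_n-\Lambda_{n-1}\ge r(w_n-z)$. By $w_n\ge\theta_{n-1}$, (10) and (4),
$$\begin{aligned}\phi_n-\phi_{n-1}&\ge(r\alpha+\beta)(w_n-z)-\beta(w_{n-1}-z)\\&\ge[(r\alpha+\beta)(\alpha+\beta)-\beta](w_{n-1}-z)\ge0.\qquad∎\end{aligned}$$

The next lemma charges the weights, their excess over the thresholds and the final threshold to $g_n$ at the same time.

**Lemma 3.** With $W_n=\sum_{j\le n}w_j$, we have
$$pW_n+s\sum_{j=1}^n(w_j-\theta_{j-1})+k\theta_n\le Cg_n.$$

*Proof.* The coefficients $1,r,\dots,r^{M-1}$ are increasing, so the non-increasing order of the weights minimizes their weighted sum. Placing $w_j$ first instead, and using Lemma 2, gives
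$$\Lambda_j\le w_j+r\Lambda_{j-1}-r^Mz_{j-1}.$$
Lemma 2 also gives $\sum_{j=1}^nz_{j-1}=W_n-t_n$. Put $\Theta=\sum_{j=1}^n\theta_{j-1}$. Then
$$\begin{aligned}\sum_{j=1}^n(\Lambda_j-r\Lambda_{j-1})&\le r^Mt_n-(r^M-1)W_n,\\\sum_{j=1}^n(w_j-rw_{j-1})&=rw_n-(r-1)W_n,\\\sum_{j=1}^n(\phi_j-r\phi_{j-1})&=\theta_n-(r-1)(1-\gamma)\Theta-r\gamma\theta_{n-1}.\end{aligned}$$
The third sum is $\alpha$ times the first plus $\beta$ times the second. Multiplying by $k$, and using (8) and $\theta_{n-1}\le w_n$, we get
$$k\theta_n-s\Theta+(p+s)W_n\le k\alpha r^Mt_n+kr(\beta+\gamma)w_n=Cpt_n+C(1-p)w_n.$$
This is the claimed inequality. ∎

We now relate the weights to actual solutions.

**Lemma 4.** For every state $\sigma$ of a run, one can compute sets $T_i\subseteq\sigma$ with $|T_i|\le k$ and $\frac1m\sum_i\hat f_i(T_i)\ge g(\sigma)$. Furthermore,
$$D(\sigma)+P(\sigma)\le(1+\varepsilon)Cg(\sigma)\le4C\cdot\mathrm{OPT}.\tag{11}$$

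*Proof.* A function with an empty list contributes zero to all these quantities. Fix a function with $n\ge1$. By Lemma 2, the elements carrying the $M$ largest weights can be chosen to include $u_n$. Let $Z$ contain $u_n$, together with each other such element whose coin succeeds. Then $\mathbb E|Z|\le1+(M-1)p\le k$.

For every $j\le n$, we have $Z\cap\{u_1,\dots,u_{j-1}\}\subseteq R_{j-1}$, and the event $u_j\in Z$ is independent of $R_{j-1}$. Submodularity gives
$$\mathbb E\hat f_i(Z)\ge\sum_j\Pr[u_j\in Z]\,w_j=w_n+p(t_n-w_n)=g_n.$$
Pipage rounding yields $T_i$.

To prove (11), put $A_n=\sum_{j\le n}a_j$, with $A_n=0$ for $n\le0$. Let $\pi_j=a_j-\lambda c(u_j)-\theta_{j-1}>0$ be the bid of this function on $u_j$. Since $s(\lambda-1)=p$ and $s\ge1$,
$$pw_j+s(w_j-\theta_{j-1})=pa_j+s\pi_j\ge pa_j+\pi_j.$$
Lemma 3 therefore implies
$$pA_n+\sum_{j\le n}\pi_j+k\theta_n\le Cg_n.\tag{12}$$
Next, $R_n\cap\{u_1,\dots,u_{j-1}\}\supseteq R_{j-1}$, and the event $u_j\in R_n$ is independent of $R_{j-1}$. Hence
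$$\mathbb Ef_i(R_n)\le\sum_j\Pr[u_j\in R_n]\,a_j\le pA_n+A_{n-K},\tag{13}$$
where the last term is zero if $K=\infty$. If $K$ is finite, (6) and (12) give, for $j<n$,
$$a_{j+1}\ge\theta_j\ge\alpha t_j\ge\alpha g_j\ge\alpha p\rho A_j.$$
Thus $A_{n-K}\le(1+\alpha p\rho)^{-K}A_n\le\varepsilon pA_n\le\varepsilon Cg_n$.

Combining (12) and (13) and averaging over the functions proves the first inequality of (11). For the second, $|\sigma|\le2\ell$ and Lemma 1 give $g(\sigma)\le G(\sigma)\le2\,\mathrm{OPT}$. ∎

By Lemma 2 and monotonicity, $D$ never decreases along a run. We next show that it also limits how fast the optimal elements can lose their value.

Let $R^i$ and $\theta^i$ be the reference set and the threshold of $f_i$ in state $\sigma$. Let $S^*_{i,<o}$ consist of the elements of $S_i^*$ that precede $o$ in the stream. The *residual* of $o\in S^*$ is
$$\psi(o|\sigma)=\frac1m\sum_{i:\,o\in S_i^*}\Big[\mathbb Ef_i(o\,|\,R^i\cup S^*_{i,<o})-\lambda c(o)-\theta^i\Big].$$

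**Lemma 5.** The following hold along every run.

1. Each residual is non-increasing, and $\psi(o|\sigma)\le b(o|\sigma)$.
2. The quantity $D(\sigma)+\sum_{o\in S^*}\psi(o|\sigma)$ is non-decreasing, and its initial value is $F^*-\lambda c^*$.

*Proof.* The reference sets and thresholds only grow, so the residuals do not increase. Each summand of $\psi(o|\sigma)$ is at most $b_i(o|\sigma)$ by submodularity, and the remaining bids are non-negative. This proves part 1. By telescoping, the quantity in part 2 equals
$$\frac1m\sum_i\Big[\mathbb Ef_i(S_i^*\cup R^i)-\lambda c(S_i^*)+(k-|S_i^*|)\theta^i\Big],$$
which proves part 2. ∎

The following lemma is the main step.

**Lemma 6.** Let $v\ge\mathrm{OPT}>0$. There is a schedule $h$ such that the run $(v,h)$, started at the beginning of the stream, ends in a state $\sigma$ with
$$|\sigma|\le(1+2\varepsilon)\ell\qquad\text{and}\qquad\sum_{o\in S^*}\psi(o|\sigma)\le P(\sigma)+3\varepsilon v.$$

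*Proof.* The run before phase $j$ depends only on $h_1,\dots,h_{j-1}$. We may therefore choose the levels one at a time, with knowledge of $S^*$. Unused entries of $h$ are arbitrary.

Initially every element of $S^*$ is *open*. An open element $o$ can be *settled* in two ways:

- without a partner, if its current residual is at most $2\eta$;
- by pairing it with an accepted element $e$ that is not yet a partner, if its current residual is at most $b_e+2\eta$.

These inequalities remain valid afterwards by Lemma 5. An accepted element that is not a partner is called *free*.

For each phase $j$ we apply the following rules.

- **Before the phase**, settle open elements as long as this is possible. Then let $h_j$ be the largest integer in $[L]$ such that every open element has residual at least $(h_j+1)\eta$. It exists because all open residuals exceed $2\eta$. If $h_j<L$, some open element has residual below $(h_j+2)\eta$. Call one such element the *witness*.
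- **During the phase**, whenever an open element is accepted, pair it with itself. Lemma 5 allows this.
- **When the phase ends** for any reason, if it has a witness that is still open and some element accepted in this phase is free, pair the two. This is allowed because that element's bid was at least $h_j\eta$.

*Size of $\sigma$.* At most $\ell$ accepted elements are partners, so we count the free ones.

Consider a phase of level $q<L$. It accepts at most $\lceil\delta\ell\rceil$ elements. If it accepts any, then at least one becomes a partner. Indeed, the witness is paired with itself, or the third rule applies, or none of these elements is free. The phase thus leaves at most $\lceil\delta\ell\rceil-1<\delta\ell$ of its elements free.

When this phase starts, the witness cannot be paired with any free element. Every free $e$ therefore has $b_e+2\eta<(q+2)\eta$, that is, $b_e<q\eta$. So no element from an earlier phase of level $q$ is still free. At the end, all free elements accepted at level $q$ come from the last phase of that level.

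Each element accepted at level $L$ contributes at least $L\eta$ to $P$. By (11), there are at most $4Cv/(L\eta)\le\varepsilon\ell$ such elements. Altogether,
$$|\sigma|\le\ell+L\delta\ell+\varepsilon\ell\le(1+2\varepsilon)\ell<2\ell.$$

*The run does not halt.* We have just seen that it never reaches $2\ell$ elements. At most $2/\delta$ phases close because of their size. By (11), at most $4C/(\delta\varepsilon)$ phases close because of the growth of $D$. Since $(2+4C/\varepsilon)L^2<L^3=J$, phase $J$ never closes. Every element of the stream is thus examined in some phase.

*Total residual.* Call $o\in S^*$ *lost* if it is open at the end. A lost element was open on arrival, so it was rejected.

Consider a phase of level $q$ that rejects a lost element. Let $\sigma'$ be its initial state, and let $\sigma''$ be the state at its last rejection of a lost element. The phase had not closed at that moment, so
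$$D(\sigma'')-D(\sigma')<\delta\varepsilon v=\delta\ell\eta.$$
Every lost element $o$ rejected in this phase satisfies $\psi(o|\sigma')\ge(q+1)\eta$, by the choice of the level. It also satisfies $\psi(o|\sigma'')<q\eta$, by its rejection and Lemma 5. Its residual has therefore fallen by more than $\eta$. By Lemma 5, no residual increases, and their total decrease is at most $D(\sigma'')-D(\sigma')$. Hence the phase rejects fewer than $\delta\ell$ lost elements.

Such an element stays open with residual below $q\eta$, which forces every later phase to have level less than $q$. Thus at most $L$ phases reject lost elements. The lost elements have total final residual at most $L\cdot\delta\ell\cdot L\eta=\ell\eta$.

The settled elements have distinct partners, if any, so their total final residual is at most $P(\sigma)+2\ell\eta$. Since $\ell\eta=\varepsilon v$, the lemma follows. ∎

We can now prove the main theorem.

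**Theorem 1.** For every admissible tuple and every $\varepsilon\in(0,1/4]$, Algorithm 1 makes one pass and returns a set $S$ with $|S|\le\ell$ and
$$G(S)\ge\frac1m\sum_{i\in[m]}\hat f_i(T_i\cap S)\ge\rho\,(F^*-\lambda c^*)-9\varepsilon\cdot\mathrm{OPT}.$$

*Proof.* Put $U=F^*-\lambda c^*$, so that $U\le\mathrm{OPT}$. The value of the returned sets is non-negative by Lemmas 1 and 4. We may therefore assume $U>6\varepsilon\,\mathrm{OPT}$, which implies $\mathrm{OPT}>0$.

Let $v$ be the power of two in $[\mathrm{OPT},2\,\mathrm{OPT})$. We always have $\Delta\le\mathrm{OPT}$, and hence $B\le\mathrm{OPT}$ by (11). So the runs with guess $v$ are never deleted. They are eventually created, because submodularity gives $\mathrm{OPT}\le\sum_{o\in S^*}G(\{o\})\le\ell\Delta$ for the final value of $\Delta$.

Every element $e$ processed before their creation has $b(e|\emptyset)\le G(\{e\})<\varepsilon v/\ell$, and would have been rejected under every schedule. These runs thus behave as if they had started at the beginning of the stream.

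Let $\sigma$ be the final state of the run given by Lemma 6. It is eligible in step 3. Lemmas 5, 6 and 4 give
$$U\le D(\sigma)+\sum_{o\in S^*}\psi(o|\sigma)\le D(\sigma)+P(\sigma)+3\varepsilon v\le(1+\varepsilon)Cg(\sigma)+6\varepsilon\,\mathrm{OPT}.$$
By the choice in step 3 and Lemmas 1 and 4, the returned value is at least
$$\frac{g(\sigma)}{1+2\varepsilon}\ge\rho(1-3\varepsilon)(U-6\varepsilon\,\mathrm{OPT})\ge\rho U-9\varepsilon\,\mathrm{OPT}.\qquad∎$$

**Corollary 1.** For every $k\ge1$ there is an admissible tuple for which Algorithm 1, with $\varepsilon=10^{-6}$, satisfies (2).

*Proof.* Since $\mathrm{OPT}\le F^*$, it suffices to find a tuple with
$$\rho\ge\max\{0.3125,\ 0.3178-0.1/k\}+10^{-5}\qquad\text{and}\qquad\rho\lambda\le0.6.$$
For $k\le17$ the maximum is $0.3125$.

*Case $k\ge18$.* Use (5) with $s=8/7$, so that $\lambda=15/8$. The value of $\rho$ increases with $k$. It is $0.31257\ldots$ at $k=18$ and tends to $\frac7{15}(1-\mathrm e^{-8/7})=0.31784\ldots$. In particular, $\rho\lambda<0.6$. Using $(1+s/k)^{-k}\le\mathrm e^{-s+s^2/(2k)}$, and $\mathrm e^x\le1+1.02x$ for $0\le x\le0.037$, we also get $\rho\ge0.31784-0.1/k$.

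*Case $6\le k\le17$.* Take
$$M=k+2,\qquad p=\frac{k-1}{k+1},\qquad r=1+\frac1{k-0.8},\qquad\gamma=\frac{C(1-p)}{kr}.$$
This is well defined because (3) does not involve $\gamma$, and it gives $\beta=0$. The values of $\rho$, rounded down, are as follows.

| $k$ | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 17 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\rho$ | .3134 | .3137 | .3139 | .3141 | .3143 | .3144 | .3145 | .3146 | .3147 | .3148 | .3149 | .3149 |

Thus $C<3.2$. Since $(k+1)r>k+2\ge8$, we have $k\gamma=2C/((k+1)r)<0.8$. Hence $s=(k-k\gamma)/(k-0.8)>1$ and $k(r-1)\gamma<0.8/5.2<p$. So (4) holds, and $\rho\lambda<0.315\cdot17/9<0.6$.

*Case $k\le5$.* Use the following tuples.

| $k$ | $(M,p,r,\gamma)$ | $\rho$ | $\alpha$ | $\beta$ | $s$ |
|---|---|---|---|---|---|
| 1 | $(1,\,0,\,2,\,0)$ | $1/2$ | $0$ | $1$ | $1$ |
| 2 | $(3,\,1/2,\,3/2,\,0)$ | $28/81$ | $3/14$ | $27/56$ | $1$ |
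| 3 | $(4,\,2/3,\,4/3,\,0)$ | $207/640$ | $5/23$ | $160/621$ | $1$ |
| 4 | $(5,\,3/4,\,1.28,\,0.1)$ | $0.3135\ldots$ | $0.1740\ldots$ | $0.0557\ldots$ | $1.008$ |
| 5 | $(6,\,4/5,\,1.215,\,0.065)$ | $0.3129\ldots$ | $0.1589\ldots$ | $0.0402\ldots$ | $1.005125$ |

The products $(\alpha+\beta)(r\alpha+\beta)$ are at least $1$, $0.55$, $0.26$, $0.06$ and $0.046$, respectively, so each is at least $\beta$. The other conditions in (4) are immediate, and $\rho\lambda<0.57$ in every row. ∎

**Corollary 2.** For the tuples of Corollary 1, Algorithm 1 stores $O_\varepsilon(\ell)$ elements and $O_\varepsilon(m\ell)$ numbers and indices. It makes $O_\varepsilon(m\log(2\ell))$ oracle queries per element, and it runs in polynomial time for fixed $\varepsilon$. The hidden factors are $2^{O(\varepsilon^{-6}\log(1/\varepsilon))}$.

*Proof.* Since $C<3.2$, each guess has $L^J=2^{O(\varepsilon^{-6}\log(1/\varepsilon))}$ runs. After step 2(d), all guesses lie in $[\Delta,\ell\Delta/\varepsilon]$. So there are $O(\log(\ell/\varepsilon))$ guesses at any time.

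A run with guess $v$ holds at most $P(\sigma)/\eta\le4CB\ell/(\varepsilon v)$ elements. Summing over the powers of two $v\ge B$ gives at most $8C\ell/\varepsilon$ elements per schedule after step 2(d). Only the current element is added before the next deletion. Each run, and each element in a run, requires $O(m)$ numbers and indices.

Computing one bid, or one function's contribution to $D$, takes $O(1)$ queries if $p\in\{0,1\}$ and $O(2^K)$ queries otherwise. The latter case occurs only for $k\le17$, where $K=O(\log(1/\varepsilon))$. Pipage rounding is needed only in that case, and it involves at most $19$ elements. ∎

Finally, consider *partition constraints*. Here $\mathcal V$ is divided into parts $\mathcal V_q$ with integer capacities $k_q\ge k$, and the condition $|T|\le k$ in (1) is replaced by $|T\cap\mathcal V_q|\le k_q$ for all $q$. Let
$$\rho_\star=\max_{s\ge0}\frac{1-\mathrm e^{-s}}{1+s}=0.3178\ldots,$$
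where the maximum is attained at $s=1.146\ldots$.

We use Theorem 1.1 of [5]. It states that, for every $\varepsilon>0$, no randomized one-pass algorithm with $\mathrm{rank}\cdot\mathrm{polylog}|\mathcal V|$ bits of memory has expected ratio $\rho_\star+\varepsilon$ for coverage functions under partition matroids with unit capacities. This holds even if the set system is known in advance and computation is unlimited.

**Corollary 3.** Under partition constraints with capacities at least $k$, the guarantee of Theorem 1 is achievable with the coefficients (5), for every fixed $s\ge1$, while storing $O_{s,\varepsilon}(\ell)$ elements. The utility coefficient can thus be made arbitrarily close to $\rho_\star$ for large $k$. Conversely, for every fixed $k$ and $\varepsilon>0$, no one-pass algorithm with $\ell\cdot\mathrm{polylog}|\mathcal V|$ bits has ratio $\rho_\star+\varepsilon$, even when $m=1$ and $c=0$.

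*Proof.* Each function keeps one list for each part, with the tuple $(k_q,1,1+s/k_q,0)$. Empty lists are not stored. The reference set $R^i$ is the union of the function's lists. Bids and residuals use the threshold $\theta^{i,q}$ of the element's part. The function contributes $f_i(R^i)+\sum_qk_q\theta^{i,q}$ to $D$, and the sum of its lists' values $g_n$ to $g$.

Lemmas 2 and 3 and inequality (12) hold for each list with the constant $C$ given by (5), because that constant decreases as the capacity grows. The recorded gains $a_j$, summed over all lists, equal $f_i(R^i)$. Taking the $k_q$ heaviest elements of each list $q$ gives a feasible set, whose $\hat f_i$-value is at least its total weight by submodularity. This proves Lemma 4 in the present setting. In Lemma 5, the term $(k-|S_i^*|)\theta^i$ becomes $\sum_q(k_q-|S_i^*\cap\mathcal V_q|)\theta^{i,q}$. The proofs of Lemmas 1 and 6, Theorem 1 and the bound on stored elements are unchanged.

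For the converse, take an instance $f$ of [5] and replace every arriving element by $k$ copies. Give each part capacity $k$, and let $\ell$ be the new rank. For a set $X$ of copies, let $y_e$ be the fraction of the copies of $e$ that lie in $X$. Define $f'(X)=\mathbb Ef(Z)$, where $Z$ contains each $e$ independently with probability $y_e$.

The marginal gain of a copy of $e$ is $\frac1k\mathbb Ef(e|Z\setminus\{e\})$, so $f'$ is monotone and submodular. Taking all copies of an optimal solution shows that the new optimum is at least the old one. For a feasible $X$, the values $y_e$ sum to at most $1$ in each part. Pipage rounding within the parts then gives a feasible original solution of value at least $f'(X)$. A ratio of $\rho_\star+\varepsilon$ would therefore contradict [5]. ∎

## 5 Conclusion

Threshold schedules allow a single run to pay for the remaining gain of the optimum with the gain it has collected. This gives a deterministic one-pass algorithm for (1) that stores $O(\ell)$ elements. Its utility coefficient is at least $5/16$ for every $k$ and approaches $0.3178$ for large $k$, and its cost coefficient is $0.6$.

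We leave two questions unresolved. The first is whether polynomially many schedules in $1/\varepsilon$ suffice. The second is the best coefficient for (1) with polynomial time and $O(\ell)$ stored elements. For large $k$, it lies between $0.3178$ and the upper bound $1/2$ of [8].
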